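# Sharp Minimax Risks for Discretized Poisson Inverse Problems

Claude

*Autonomous unpublished manuscript*

A function $f$ lying in an ellipsoid is to be estimated from binned Poisson counts whose intensity is a linear transform of $f$. Johnstone and Silverman (1991) bounded a surrogate risk of linear estimators, under a matching condition between the operator and the bins. Their bounds differ by a constant factor at the critical rate of discretization. We treat the true risk, all estimators, and arbitrary operators and bins. The minimax risk is always within a factor 12 of the value of an explicit convex program, and a second finite-sample bound shows that the ratio tends to one, at every rate of discretization, in all four of their examples. Explicit constants are obtained for binned density estimation, deconvolution and the Wicksell problem. For positron emission tomography we find the exact asymptotic error imposed by the detector ring.

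## 1. INTRODUCTION

A function $f$ in a real $L^2$ space $\mathcal F$ is to be estimated from a Poisson process on another space $\mathcal D$. The process has intensity $ng$ with respect to a probability measure $\lambda$. Here $g=\mathcal Pf$, and $\mathcal P$ is a known bounded linear map from $\mathcal F$ to $\mathcal G=L^2(\lambda)$. We see only the numbers $n_1,\dots,n_r$ of points in disjoint bins $D_1,\dots,D_r$. This is the model of Johnstone and Silverman (1991), cited below as JS, and we retain their examples.

**Example 1. Binned density estimation.** Points on a circle are grouped into equal arcs, and $\mathcal P$ is the identity.

**Example 2. Deconvolution.** Each point is displaced by an error of known distribution before it is grouped.

**Example 3. The Wicksell problem.** The distribution of the radii of spheres is sought from the grouped radii of their plane sections.

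**Example 4. Positron emission tomography (PET).** Each emission in a disk reveals only which two members of a ring of detectors lie on a random line through it.

### 1.1 Binning

An index $N$ describes the fineness of the bins. Let $\mathcal G_N$ be the span of their indicators, let $\mathcal Q$ be the orthogonal projection onto $\mathcal G_N$, and put $\mathcal P_N=\mathcal Q\mathcal P$. In the examples $f$ has smoothness $a$ and $\mathcal P$ has degree of ill-posedness $b$. Sampling and binning cause errors of the same order at the *critical rate* $n\asymp N^{2a+2b+1}$.

### 1.2 The Main Questions

Theorem 1 of JS compares a minimax risk $\mathcal M$ with its counterpart $\mathcal M^L$ for low-frequency functions:

$$\mathcal M^L\le \mathcal M\le\{(\mathcal M^L)^{1/2}+\varepsilon(N)^{1/2}\}^2. \tag{1}$$

This result has four limitations.

- It requires the *matching SVD assumption*, that the binned singular functions be pairwise parallel or orthogonal. In Examples 3 and 4 this holds only approximately.
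- The estimators are linear, with values in the low-frequency space.
- The risk is a surrogate, in which the variance is computed as if $g\equiv1$.
- At the critical rate $\varepsilon(N)\asymp N^{-2a}$ is as large as $\mathcal M^L$, so the bounds do not determine the constant.

Theorem 1 below removes all four. If $R$ is the true minimax risk over all estimators and $L$ is that over affine estimators, then

$$\max\{L/12,\;L-20L^{3/4}\Delta^{1/4}\}\le R\le L.$$

Here $\Delta$ is an increment of a squared modulus of continuity. The error caused by functions invisible to the bins is subtracted out in its definition, and for this reason $\Delta=o(L)$ in the examples even at the critical rate.

Theorems 2 and 3 give the asymptotic value of $R$ in Examples 1–3. Theorem 4 proves $R\sim L$ for PET with the exact detector geometry. For PET we reduce $L$ to a closed form only when $n/N^{2a+2}\to\infty$. The constants 12 and 20 and the exponent $1/4$ are not claimed to be best possible.

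### 1.3 Earlier Work and Borrowed Ideas

Exact constants over ellipsoids go back to Pinsker (1980) and, for unbinned densities, to Efroimovich and Pinsker (1982). For an arbitrary operator and Gaussian noise, Juditsky and Nemirovski (2018) showed that linear estimators are minimax up to a logarithmic factor. Pathak *et al.* (2024) determined the minimax risk over an ellipsoid within a factor 4. Neither result covers Poisson noise, whose variance depends on $f$ and may vanish. Juditsky and Nemirovski (2009) do cover Poisson data, for a single linear functional.

Rates of convergence for Poisson or discretized problems appear in Johnstone and Silverman (1990), Mathé and Pereverzev (2001), Antoniadis and Bigot (2006), Dudek and Szkutnik (2008) and DeVore *et al.* (2025). Golubev and Levit (1998) and Cavalier (2000) found exact constants from unbinned data, respectively for the Wicksell distribution function and for analytic densities in PET. Zhu *et al.* (2026) studied a linear functional in a truncated sequence model, where variance and bias compete for one ellipsoid constraint as they do in our Lemma 1.

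We use Pinsker's Gaussian priors, the hardest-subproblem idea of Donoho *et al.* (1990), and the modulus of continuity as in Donoho (1994). We also use the duality between linear minimax and linear Bayes estimation (Pilz, 1986; Juditsky and Nemirovski, 2018). Other tools are credited where they occur.

## 2. ESTIMATORS AND THEIR RISKS

### 2.1 Function Classes

Let $\mathcal H\ne\{0\}$ be a separable Hilbert space continuously embedded in $\mathcal F$, with inner product $h\cdot h'$ and norm $|h|$. The symbols $\langle\,,\rangle$ and $\|\cdot\|$ refer to $\mathcal F$ or $\mathcal G$. Our parameter set is

$$\mathcal F_0=\{f=\phi_0+h:\ |h|\le1\}.$$

The only standing assumption is that $\mathcal Pf\ge0$ on $\mathcal F_0$. By symmetry, $\mathcal Pf\le2\mathcal P\phi_0$ there. The counts are independent, with means

$$m_j(h)=n\int_{D_j}\mathcal Pf\,d\lambda=m_j+k_j\cdot h,\qquad |k_j|\le m_j .$$

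Bins with $m_j=0$ are always empty and are discarded.

In the examples $\mathcal P\phi_\nu=b_\nu\psi_\nu$ is a singular value decomposition (SVD). As in JS, we then take $h=\sum_{\nu\ne0}h_\nu\phi_\nu$ and

$$|h|=\|h\|_a/C,\qquad \|h\|_a^2=\sum a_\nu^2|h_\nu|^2 .$$

### 2.2 Risks

Let $R=\inf_{\hat f}\sup_{\mathcal F_0}E\|\hat f-f\|^2$, the infimum being over all estimators. Let $L$ be the same infimum over affine estimators

$$\hat f=\phi_0+z+\sum_j(n_j-m_j)t_j,\qquad z,t_j\in\mathcal F.$$

Define $T:\mathcal G_N\to\mathcal F$ by $T1_{D_j}=n\lambda(D_j)t_j$, and put $Ah=h-T\mathcal P_Nh$. The risk of the affine estimator is

$$\|z-Ah\|^2+V_T(h),\qquad V_T(h)=\sum_jm_j(h)\|t_j\|^2=n^{-1}\|T\mathcal Qg^{1/2}\|_2^2. \tag{2}$$

Here $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and $g^{1/2}$ acts by multiplication. Write $\beta(T)=\sup_{|h|\le1}\|Ah\|$.

Complex scalars may be used when convenient. Complexification preserves these norms, and taking real parts of the $t_j$ increases neither $\beta(T)$ nor $V_T$.

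Finally, set

$$\omega(t)=\sup\Big\{\|h\|:\ |h|\le1,\ \sum_j\frac{(k_j\cdot h)^2}{m_j}\le t^2\Big\},\qquad \Delta=\omega(1)^2-\omega(0)^2 .$$

If $\mathcal P_Nh=0$, the data cannot distinguish $h$ from $-h$. Hence $\omega(0)^2\le R$.

## 3. BOUNDING THE MINIMAX RISK

### 3.1 The Affine Risk

We first express $L$ as a convex program.

**Lemma 1.** $\displaystyle L=\inf_T\max_{|u|\le1}\{(1-|u|^2)\beta(T)^2+V_T(u)\}.$

*Proof.* Let $|u|\le1$ and $|e|=1$. The line $u+te$ meets the unit sphere where $t^2+2t\,u\cdot e=1-|u|^2$. The mean-zero distribution on these roots has $Et^2=1-|u|^2$; we call it the *chord distribution*. The average of (2) under it is at least $(1-|u|^2)\|Ae\|^2+V_T(u)$. This proves one inequality.

Conversely, let $u$ attain the maximum and take $z=Au$. Optimality gives $V_T(h)-V_T(u)\le2\beta(T)^2u\cdot(h-u)$ for $|h|\le1$. So (2) is at most $\beta(T)^2(|h|^2-|u|^2)+V_T(u)$. ∎

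The next lemma splits $L$ into one-dimensional terms. It takes the place of the matching SVD assumption.

**Lemma 2.** *Suppose $\dim\mathcal H<\infty$. There exist $u\in\mathcal H$, positive numbers $\beta$ and $\sigma_i$, and orthonormal systems $\{e_i\}$ in $\mathcal H$ and $\{d_i\}$ in $\mathcal F$, such that*

$$|u|<1,\qquad |u|^2+\sum\sigma_i=1,\qquad \omega(0)^2\le\beta^2\le L .$$

*Moreover, with $I_i=\sum_j(k_j\cdot e_i)^2/m_j(u)$ and $v_i=\beta^2\sigma_i^2I_i$,*

$$c_i:=\langle d_i,e_i\rangle=\beta(1+\sigma_iI_i),\qquad L=\sum L_i,\qquad L_i:=\beta^2\sigma_i+v_i=\frac{c_i^2}{\sigma_i^{-1}+I_i}.$$

*Proof.* By projection we may take $z$ and the $t_j$ in $\mathcal H$. The maximum risk is convex and coercive in these variables, so it has a minimizer. At the minimizer, zero is a convex combination of the gradients of (2), with respect to these variables, at points of maximum risk. Thus the estimator minimizes the average of (2) under some distribution $\pi$ carried by such points.

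Let $u$ and $\Sigma$ be the mean and covariance of $\pi$. Differentiating the average risk gives

$$z=Au,\qquad m_j(u)t_j=A\Sigma k_j. \tag{3}$$

If a quadratic function $F$ has maximum $L$ on the unit ball, there is a $\beta\ge0$ such that $q(h)=L-F(h)-\beta^2(1-|h|^2)$ is nonnegative for all $h$ (Moré and Sorensen, 1983). Apply this to (2). From $q(0)\ge0$ we get $\beta^2\le L$.

On the support of $\pi$, both $q$ and $\beta^2(1-|h|^2)$ vanish. A nonnegative quadratic is convex, so $q(u)=0$ and

$$q(h)=\beta^2|h-u|^2-\|A(h-u)\|^2 .$$

Hence $\omega(0)\le\beta(T)\le\beta$, and $A^*Ae=\beta^2e$ for $e$ in the range of $\Sigma$. Averaging (2) gives

$$L=\beta^2\operatorname{tr}\Sigma+\sum_j m_j(u)\|t_j\|^2. \tag{4}$$

We have $L>0$, since zero risk at $h=0$ forces $\hat f=\phi_0$. By (3) and (4), $\beta>0$ and $\Sigma\ne0$. Therefore $\pi$ lives on the unit sphere, $|u|<1$, and every $m_j(u)$ is positive.

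Let $\sigma_i$ be the positive eigenvalues of $\Sigma$, with eigenvectors $e_i$, and put $d_i=Ae_i/\beta$. By (3),

$$e_i=A\Big\{e_i+\Sigma\sum_jk_j(k_j\cdot e_i)/m_j(u)\Big\},$$

which gives the value of $c_i$. Also by (3), the last sum in (4) is $\beta^2\sum_j|\Sigma k_j|^2/m_j(u)=\sum v_i$. ∎

### 3.2 The Main Theorem

**Theorem 1.** *For every $n$, every set of bins, and every $\mathcal P$ and $\mathcal F_0$ as in Section 2.1,*

$$\max\{L/12,\;L-20L^{3/4}\Delta^{1/4}\}\le R\le L .$$

*Proof.* Only the lower bound needs proof. Until Step 6 we assume $\dim\mathcal H<\infty$ and use Lemma 2. Put $k_{ji}=k_j\cdot e_i$, $u_i=u\cdot e_i$ and $v=\max v_i$.

After projection onto $\mathcal F_0$, any estimator is bounded. Put $\xi_i=\langle d_i,\hat f-f\rangle$. The maximum risk is at least $\sum E\xi_i^2$ under any prior on the unit ball.

*Step 1: $v\le2\Delta$.* Let $t^2=\min\{1,1/(2I_i)\}$. Since $m_j(u)\le2m_j$, the point $te_i$ satisfies the constraints defining $\omega(1)$. If $\omega(0)>0$, average $\|h\|^2$ over the chord distribution through $te_i$ in a direction attaining $\omega(0)$. Otherwise use $te_i$ itself. In both cases $\omega(1)^2\ge t^2c_i^2+(1-t^2)\omega(0)^2$. As $\sigma_i\le1$,

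$$\Delta\ge t^2(c_i^2-\beta^2)\ge t^2v_i(2+I_i)\ge v_i/2 .$$

*Step 2: the factor 12.* Consider a prior under which the $m_j(h)$ are bounded away from zero. Suppose that, given the remaining coordinates, $h\cdot e_i$ has a compactly supported Lipschitz density, with mean Fisher information $P_i$. The van Trees inequality (Gill and Levit, 1995) then states that

$$E\xi_i^2\ge\frac{c_i^2}{P_i+F_i},\qquad F_i=E\sum_j\frac{k_{ji}^2}{m_j(h)}. \tag{5}$$

Take $h=\frac1{12}u+\frac{11}{12}\sum\sigma_i^{1/2}z_ie_i$, where the $z_i$ are independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. This is a convex combination of two points of the ball, so $m_j(h)\ge m_j(u)/12$ and $F_i\le12I_i$. Also $P_i=(12\pi/11)^2/\sigma_i\le12/\sigma_i$. Thus $E\xi_i^2\ge L_i/12$, and $R\ge L/12$.

*Step 3: a second prior.* Fix $0<\delta\le1/8$ and put $\rho=1-3\delta$. Call $i$ *large* if $\sigma_i>\delta^2$, and *small* otherwise. Let $s_i^2=u_i^2+\sigma_i$, so that $\sum s_i^2\le1$.

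Take independent variables $x_i$ with mean zero and variance $\sigma_i$. For small $i$ let $x_i$ be normal. For large $i$ let $u_i+x_i=\pm s_i$, with probabilities $p_\pm=(1\pm u_i/s_i)/2$. Put $x=\sum x_ie_i$ and $\eta=u+x$. Then $|\eta|$ depends only on the small coordinates, and

$$E|\eta|^2=1,\qquad \operatorname{var}|\eta|^2=\sum_{\rm small}(2\sigma_i^2+4u_i^2\sigma_i)\le4\delta^2 .$$

Cantelli's inequality gives $P(|\eta|>1+\delta)\le1/2$.

Multiply the law of $\eta$ by $\varphi^2$ and renormalize, where

$$\varphi=\min\{1,(1+2\delta-|\eta|)_+/\delta\}.$$

From now on $E$ refers to this new law. Expectations of nonnegative variables have at most doubled, and $E|\nabla\log\varphi|^2\le\delta^{-2}$. The large coordinates keep their distributions and their independence.

Our prior is the law of $h=\rho\eta$. Under it $|h|\le1-\delta$, so $m_j(h)\ge\delta m_j$.

*Step 4: large coordinates.* Condition on all coordinates but the $i$th. Let $\mathbb P_\pm$ be the two possible laws of the data, with means $m_j^\pm$. The two values of $\langle d_i,f\rangle$ differ by $2\rho c_is_i$, and $4p_+p_-s_i^2=\sigma_i$. The conditional Bayes risk is therefore

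$$\rho^2c_i^2\sigma_i\sum\frac{\mathbb P_+\mathbb P_-}{p_+\mathbb P_++p_-\mathbb P_-}\ \ge\ \rho^2c_i^2\sigma_i\Big(\sum\sqrt{\mathbb P_+\mathbb P_-}\Big)^2=\rho^2c_i^2\sigma_ie^{-K}.$$

The sums are over the sample space, the inequality is Cauchy–Schwarz, and

$$K=\sum_j\Big(\sqrt{m_j^+}-\sqrt{m_j^-}\Big)^2\le\sum_j\frac{s_i^2k_{ji}^2}{\delta m_j}\le\frac{2s_i^2I_i}{\delta}.$$

Since $c_i\ge\beta$ and $s_i^2\ge\sigma_i>\delta^2$,

$$E\xi_i^2\ge\rho^2(L_i-v_i)-\frac{2v_is_i^2}{\delta\sigma_i}\ge(1-6\delta)L_i-\frac{5vs_i^2}{2\delta^3}. \tag{6}$$

*Step 5: small coordinates.* Write $\sum'$ for a sum over small $i$. As $\beta\sigma_ic_i=L_i$, (5) implies

$$E\xi_i^2\ge2\rho L_i-\rho^2\beta^2\sigma_i^2(P_i+F_i). \tag{7}$$

Before reweighting, $\sum'x_i^2$ had variance at most $2\delta^2$. Hence $E\sum'x_i^2\le\sum'\sigma_i+2\delta$. Now $\rho^2P_i=E(2\partial_i\log\varphi-x_i/\sigma_i)^2$, so Minkowski's inequality gives

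$$\rho^2\sum{}'\sigma_i^2P_i\le\Big\{\Big(\sum{}'\sigma_i+2\delta\Big)^{1/2}+2\delta\Big\}^2\le\sum{}'\sigma_i+7\delta. \tag{8}$$

Next, $\rho m_j(u)\le m_j(h)+|k_j\cdot x|$, whence

$$\frac{\rho^2m_j(u)}{m_j(h)}\le1+\frac{|k_j\cdot x|}{\delta m_j}\le1+\delta+\frac{(k_j\cdot x)^2}{4\delta^3m_j^2}.$$

We have $E(k_j\cdot x)^2\le2\sum_i\sigma_ik_{ji}^2$. Chebyshev's sum inequality and $|k_j|\le m_j$ give

$$\Big(\sum_i\sigma_i^2k_{ji}^2\Big)\Big(\sum_i\sigma_ik_{ji}^2\Big)\le m_j^2\sum_i\sigma_i^3k_{ji}^2 .$$

Combining these three facts,

$$\rho^2\beta^2\sum{}'\sigma_i^2F_i\le(1+\delta)\sum{}'v_i+\frac{\sum\sigma_iv_i}{2\delta^3}\le(1+\delta)\sum{}'v_i+\frac v{2\delta^3}. \tag{9}$$

By (7)–(9),

$$\sum{}'E\xi_i^2\ge(1-7\delta)\sum{}'L_i-7\delta\beta^2-\frac v{2\delta^3}.$$

Adding (6), and using Step 1 and $\beta^2\le L$, we obtain

$$R\ge L-14\delta L-6\Delta\delta^{-3}.$$

Take $\delta=(\Delta/L)^{1/4}$. If this exceeds $1/8$, the asserted bound $L-20L^{3/4}\Delta^{1/4}$ is negative. If $\Delta=0$, let $\delta\to0$.

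*Step 6: infinite dimension.* Choose increasing finite-dimensional subspaces $\mathcal H_d$ whose union is dense and contains a maximizing sequence for $\omega(0)$. For the corresponding subproblems, $R_d\le R$, $L_d\le L$ and $\limsup\Delta_d\le\Delta$.

By (2) at $h=0$, the coefficients $(z,t_1,\dots,t_r)$ of their affine minimax estimators are bounded. The risk is weakly lower semicontinuous in these coefficients. A weak limit point therefore has risk at most $\lim L_d$ on a dense subset of the ball, and so on the whole ball. Thus $L_d\to L$, and the bounds pass to the limit. ∎

From here on, limits are taken as $n,N\to\infty$ in any manner, with $\mathcal P$ and $\mathcal F_0$ fixed. A sequence of cutoffs $M$ is *admissible* if $M\to\infty$ and $\limsup M/N<1$.

**Corollary 1.** *Suppose that $\mathcal P\phi_0$ is bounded and that, for some $a>0$ and $b\ge0$:*

(i) *for each $N$ there is an $h\ne0$ with $\mathcal P_Nh=0$ and $\|h\|\ge(1-o(1))N^{-a}\|h\|_a$;*

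(ii) *for admissible $M$, uniformly in $h$,*
$$\|h\|^2\le(1+o(1))M^{-2a}\|h\|_a^2+O(M^{2b})\|\mathcal P_Nh\|^2;$$

(iii) $n^{-2a/(2a+2b+1)}=O(L)$.

*Then $R\sim L$.*

*Proof.* Fix $0<\xi<1$ and let $M=\min\{\xi N,n^{1/(2a+2b+1/2)}\}$. The constraints defining $\omega(1)$ imply $\|\mathcal P_Nh\|^2=O(1/n)$. Hence

$$\omega(1)^2\le(1+o(1))C^2M^{-2a}\le(1+o(1))\xi^{-2a}\omega(0)^2+o(L).$$

So $\limsup\Delta/L\le\xi^{-2a}-1$. Let $\xi\to1$ and apply Theorem 1. ∎

### 3.3 Constructing Affine Estimators

Three tools will be used to evaluate $L$. The first is the factorization argument of Douglas (1966). If

$$\|h\|^2\le\beta^2|h|^2+K^2\|\mathcal P_Nh\|^2\quad\text{for all }h, \tag{10}$$

then some $T$ has $\beta(T)\le\beta$ and $\|T\|\le K$. Indeed, $(\beta h,K\mathcal P_Nh)\mapsto h$ extends to a contraction from $\mathcal H\oplus\mathcal G_N$ to $\mathcal F$, and $T$ is $K$ times its second component.

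The second is an optimal recovery result of the kind studied by Melkman and Micchelli (1979).

**Lemma 3.** *Let $\kappa$ be a bounded linear functional on a subspace $E$ of $\mathcal H$. Suppose that*

$$\tau=\sup_{h\in E}\frac{(\|h\|-\beta|h|)_+}{|\kappa(h)|}$$

*is finite, where $0/0=0$. Then $\tau$ is the least norm of a vector $t$ satisfying $\|h-\kappa(h)t\|\le\beta|h|$ on $E$. It is attained in the $\mathcal F$-closure of $E$.*

*Proof.* The triangle inequality shows that $\|t\|\ge\tau$. For existence, apply the minimax theorem on the weakly compact ball $\|t\|\le\tau$ of that closure. It suffices to find, for each finite family with $\sum|h_i|^2=1$, a $t$ in the ball with $\sum\|h_i-\kappa(h_i)t\|^2\le\beta^2$.

A unitary recombination of the $h_i$ preserves both sums and makes $\kappa(h_i)=0$ for $i\ge2$. For these indices $\|h_i\|\le\beta|h_i|$. A suitable multiple $t$ of $h_1$ gives $\|h_1-\kappa(h_1)t\|=(\|h_1\|-\tau|\kappa(h_1)|)_+\le\beta|h_1|$. ∎

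The third repairs an estimator whose bias is too large in a few directions.

**Lemma 4.** *Suppose that $\beta(T_0)\le\beta$, and that $\|h-T_1\mathcal P_Nh\|\le\beta|h|$ on a closed subspace $E$ of codimension at most $d$. For each integer $q\ge1$ there is a $T$ with*

$$\beta(T)\le(1+1/q)\beta,\qquad\|T-T_1\|_2^2\le(q+1)d\,\|T_0-T_1\|^2 .$$

*Proof.* Let $A,A_0,A_1$ be the bias operators of $T,T_0,T_1$. By the minimax theorem, it suffices to treat each finite-rank $X:\mathcal H\to\mathcal F$ of trace norm $\|X\|_1\le1$ separately. We must find a $T$ in the stated ball with $\operatorname{tr}X^*A\le(1+1/q)\beta$.

Split the SVD of $X$ as $X'+X''$, where $X'$ has the $qd$ largest singular values. Then $\|X''\|\le1/(qd)$. Let $\Pi$ project onto the orthogonal sum of the range of $X'$ and $X''(E^\perp)$. Its rank is at most $(q+1)d$, so $T=T_1+\Pi(T_0-T_1)$ lies in the ball.

For this $T$ we have $A=\Pi A_0+(1-\Pi)A_1$ and $\|\Pi X\|_1\le\|X'\|_1+1/q$. The operator $(1-\Pi)X$ vanishes on $E^\perp$ and has trace norm at most $\|X''\|_1$. The required bound follows. ∎

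## 4. THE PERIODIC EXAMPLES

### 4.1 The Effect of Aliasing

Let $a>1/2$ and $b\ge0$. For $0<x<1$ and $l\in\mathbb Z$, put

$$x_l=|x+2l|,\qquad\gamma_l=\frac{\sin(\pi x/2)}{\pi x_l/2},\qquad\kappa_l=x_l^{-b}\gamma_l .$$

The $x_l$ are the frequencies confounded with $x$, and $\sum\gamma_l^2=1$. Define

$$H(x,\zeta)=\Big\{\sum_l\frac{\kappa_l^2}{1-\zeta x_l^{2a}}\Big\}^{-1}\quad\text{for }1\le\zeta<x^{-2a}, \tag{11}$$

and $H=0$ for larger $\zeta$. For $\alpha\ge1$ and $0<M\le N$, set

$$\tau(x,\alpha)^2=\max_{\zeta\ge\alpha^2}\Big(1-\frac{\alpha^2}\zeta\Big)H(x,\zeta),\qquad\Psi(\alpha)=\int_0^1\tau(x,\alpha)^2dx,$$

$$W(M)=N^{2b+1}\Psi\{(N/M)^a\}.$$

For a sequence $s$, write $\|s\|^2=\sum|s_l|^2$, $\|s\|_x^2=\sum x_l^{2a}|s_l|^2$ and $\kappa(s)=\sum\kappa_ls_l$.

**Proposition 1.**

(a) *$0\le H(x,\zeta)\le4ax^{2b}$, and $H$ is the least nonnegative constant for which $\|s\|^2-\zeta\|s\|_x^2\le H|\kappa(s)|^2$ for all $s$.*

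(b) $\tau(x,\alpha)=\sup_s(\|s\|-\alpha\|s\|_x)_+/|\kappa(s)|$.

(c) *As a function of $\alpha^2$, $\Psi$ is positive, nonincreasing, convex and Lipschitz. As $\alpha\to\infty$,*
$$\Psi(\alpha)\sim\alpha^{-(2b+1)/a}\int_0^1z^{2b}(1-z^a)^2dz .$$
*In particular $W(M)\asymp M^{2b+1}$.*

(d) *If $M\to\infty$ and $\alpha=(N/M)^a\ge1$, then $N^{2b}\sum_{0<p<M}\tau(p/N,\alpha)^2\sim W(M)$.*

*Proof.* Let $S(\zeta)$ be the sum in (11); it increases with $\zeta$. The inequality $1-y^{2a}\le2a(1-y)$ gives $2ax^{2b}S(1)\ge\sum\gamma_l^2/(1-x_l)$. Combine the terms $l=0,-1$ and use $\sin(\pi x/2)\ge\pi x(2-x)/4$ to get

$$\sum_l\frac{\gamma_l^2}{1-x_l}\ge\frac{4\sin^2(\pi x/2)}{\pi^2}\Big\{\frac4{x^2(2-x)^2}-\sum_{i\ge2}\frac1{i^2(i-1)}\Big\}\ge1-\frac2{\pi^2}>\frac12 .$$

This proves the bounds on $H$.

For $\zeta<x^{-2a}$, the form $\|s\|^2-\zeta\|s\|_x^2$ has just one positive direction. It takes the value $S>0$ at $s^*_l=\kappa_l/(1-\zeta x_l^{2a})$. It is therefore nonpositive on the complement of $s^*$ orthogonal with respect to the form, which is $\ker\kappa$. Writing $s=\kappa(s)s^*/S+s'$ proves (a); the case $\zeta\ge x^{-2a}$ is trivial.

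Part (b) follows from (a) and the identity

$$(U-\alpha V)_+^2=\sup_{\zeta\ge\alpha^2}(1-\alpha^2/\zeta)(U^2-\zeta V^2),\qquad U,V\ge0.$$

The maximum defining $\tau^2$ may be taken over all $\zeta\ge1$. So $\tau^2$ is a maximum of affine functions of $\alpha^2$ with slopes in $[-4a,0]$. It is bounded and continuous in $(x,\alpha)$, and positive exactly when $\alpha x^a<1$.

The negative terms of $S(\zeta)$ have total modulus at most $x^{-2b}/(\zeta-1)$, and $\gamma_0\to1$ as $x\to0$. Hence $H=(1+o(1))x^{2b}(1-\zeta x^{2a})_+$ uniformly as $\zeta\to\infty$. It follows that $\tau^2=(1+o(1))x^{2b}(1-\alpha x^a)_+^2$ uniformly as $\alpha\to\infty$. This proves (c).

For (d), pass to a subsequence on which $\alpha$ has a limit. Use bounded convergence if the limit is finite, and the last formula otherwise. ∎

### 4.2 From Variance to Risk

Let $\ell$ be a continuous affine function on $\mathcal H$ with $\ell_0=\ell(0)>0$. Let $h^*$ be a point of the unit ball where $\ell$ attains its maximum $\ell_0+\ell_1$. Define

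$$\Omega(\ell_0,\ell_1)=\min_{0<M\le N}\ \max_{0\le s\le1}\big\{(1-s^2)C^2M^{-2a}+(\ell_0+s\ell_1)W(M)/n\big\}.$$

By Proposition 1(c), $\Omega\asymp n^{-2a/(2a+2b+1)}+N^{-2a}$.

**Proposition 2.** *Assume condition* (i) *of Corollary 1. Assume also that, for every admissible $M$:*

(A) *some $T$ has $\beta(T)\le(1+o(1))CM^{-a}$ and $nV_T(h)\le\{\ell(h)+o(1)\}W(M)$, uniformly for $|h|\le1$;*

(B) *every $T$ with $\beta(T)\le CM^{-a}$ has $nV_T(sh^*)\ge\{\ell(sh^*)-o(1)\}W(M)$, for each fixed $s\in[0,1)$.*

*Then $L\sim\Omega(\ell_0,\ell_1)$.*

*Proof.* Fix a small $\delta>0$. The minimizing cutoff in $\Omega$ tends to infinity. Applying (A) to $1-\delta$ times this cutoff, we get $L\le(1+o(1))(1-\delta)^{-2a}\Omega$ from Lemma 1.

Now let $T$ attain $(1+o(1))L$ in Lemma 1, and write $\beta(T)=CM_1^{-a}$. Then $M_1\to\infty$, and $M_1\le(1+o(1))N$ by (i). So $M=(1-\delta)M_1$ is admissible. Apply (B) at the multiples $s$ of $\delta$ in $[0,1)$, and take $u=sh^*$ in Lemma 1. This gives $L\ge\{1-O(\delta)-o(1)\}\Omega$. ∎

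### 4.3 Minimax Risks for Binned Densities and Deconvolution

Divide the circle into $2N$ equal arcs, where $N$ may be a half-integer. Take $\phi_\nu=\psi_\nu=e^{i\nu t}$ and $a_\nu=|\nu|^a$, with $a>1/2$. Suppose that $b_0=1$ and that $|b_\nu|$ is positive, nonincreasing in $|\nu|$, and asymptotic to $|\nu|^{-b}$. Example 1 has $b_\nu\equiv1$. The standing assumption holds for small $C$.

**Theorem 2.** *In Examples 1 and 2,*

$$R\sim\min_{0<M\le N}\{C^2M^{-2a}+2W(M)/n\}. \tag{12}$$

*The number $c^*=-\Psi'(1+)/C^2$ is finite, and the minimum is attained at $M=N$ exactly when $n\ge c^*N^{2a+2b+1}$. In that range*

$$R\sim C^2N^{-2a}+2\Psi(1)N^{2b+1}/n .$$

*Proof.* The span of the $\phi_\nu$ with $0<|\nu|\le N+1$ has dimension greater than $2N$. It therefore meets $\ker\mathcal P_N$, and (i) holds.

For $-N<p\le N$, let $\chi_p$ be the step function agreeing with $\phi_p$ at the midpoints of the bins. The $\chi_p$ are orthonormal and have modulus one. With $\operatorname{sinc}y=(\sin y)/y$, we have $\mathcal Q\phi_\nu=\pm\operatorname{sinc}(\pi\nu/2N)\chi_p$ on the class $\nu\equiv p\pmod{2N}$.

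Let $M$ be admissible and $\alpha=(N/M)^a$. On each class apply Lemma 3, with $\beta=CM^{-a}$ and the functional $\langle\mathcal P_Nh,\chi_p\rangle$. Call the resulting vector $t_p$. It is zero unless $0<|p|<M$.

For such $p$ we have, up to phases, the setting of Proposition 1 with $x=|p|/N$, except that $N^b|b_\nu|$ replaces $x_l^{-b}$. The proofs of (a) and (b) used only that these factors are largest at $l=0$. Hence $\|t_p\|^2\le4a|b_p|^{-2}$, and summing (a) over the classes with $\zeta=\alpha^2$ proves (ii).

As $|p|\to\infty$, the replacement multiplies each term of $S(\zeta)$ by $1+o(1)$, uniformly. For $\zeta\ge\alpha^2$ the negative terms have total modulus at most $4aS(\zeta)/(\alpha^2-1)$. So $S(\zeta)$ itself changes by a factor $1+o(1)$. Part (d) now gives $\sum\|t_p\|^2\sim2W(M)$.

The classes are orthogonal in both norms. Thus the operator $T\chi_p=t_p$ has $\beta(T)\le CM^{-a}$. Since $\int g\,d\lambda=1$, it has $nV_T(h)=\sum\|t_p\|^2$ for every $h$. Conversely, any $T$ with $\beta(T)\le CM^{-a}$ has $nV_T(0)=\sum\|T\chi_p\|^2\ge\sum\|t_p\|^2$, by Lemma 3.

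Proposition 2 applies with $\ell\equiv2$ and $h^*=0$, and Corollary 1 gives (12). The remaining claims follow from the convexity and Lipschitz property in Proposition 1(c). ∎

When $n=o(N^{2a+2b+1})$, (12) reduces to Pinsker's constant. When $n=cN^{2a+2b+1}$ with $c$ large, $N^{2a}R\to C^2+2\Psi(1)/c$. On this scale the lower bound in (1) is $O(1/c)$, and the upper bound is asymptotically at least $2C^2$. Neither gives the minimax constant.

## 5. THE WICKSELL PROBLEM

### 5.1 The Singular Functions and the Bins

We use the SVD in Section 5.1 of JS. Write the circle radius as $\cos\theta$, $0\le\theta\le\pi/2$, and index coefficients by $p=\nu+1$. Then

$$d\lambda=\frac4\pi\sin^2\theta\,d\theta,\qquad\psi_\nu=\frac{\sin2p\theta}{\sin\theta},\qquad b_\nu=b_0p^{-1/2},$$

so that $b=1/2$. Evaluating $\mathcal P\phi_0$ gives $b_0=\pi/8$; the value printed in JS is $\pi/16$.

Take $a_\nu=p^a$ with $a>1$. Since $|\sin2p\theta|\le p\sin2\theta$, the standing assumption holds if $C^2\sum_{p\ge2}p^{1-2a}\le1$. As in JS, the bins are $N$ equal intervals in $\theta$, with midpoints $\theta_j$.

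Multiplication by $\sin\theta$ identifies $\mathcal G$ with $L^2(4\pi^{-1}d\theta)$, and we work in this space. The multiplier $g$ in (2) keeps its original meaning. On the $j$th bin, $\mathcal Q$ projects onto a unit vector $q_j$ proportional to $\sin\theta$. Let $\tilde{\mathcal Q}$ project onto step functions. On that bin $\sin\theta$ is at least $1-1/j$ times its maximum, so

$$\|\mathcal Q-\tilde{\mathcal Q}\|\le1/j\quad\text{on the $j$th bin.} \tag{13}$$

The step functions $\chi_p$ with values $\sin2p\theta_j$, $0<p<N$, are orthonormal. The frequencies contributing to $\chi_p$ form the class $\{|p+2lN|\}$. Their factors are $\pm\gamma_l$, with $x=p/N$.

The bound (13) does not make $\mathcal Q-\tilde{\mathcal Q}$ small in norm, so we also need an inequality for the exact bins.

**Proposition 3.** *For $0<M\le N$,*
$$\|h\|^2\le M^{-2a}\|h\|_a^2+ab_0^{-2}M\|\mathcal P_Nh\|^2 .$$

*Proof.* Let $w$ be a positive integer power of a nonnegative concave function on an interval of length $d$. If $\int Gw=0$, then $\int G^2w\le(d/\pi)^2\int G'^2w$ (Payne and Weinberger, 1960; Bebendorf, 2003). Apply this on each bin with $w=\sin^2\theta$.

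Integration by parts shows that the $\psi_\nu'$ are orthogonal in $L^2(\lambda)$, with squared norms $4p^2-1$. If $G=\mathcal Ph$ has coefficients $G_p$, we obtain $\|G-\mathcal QG\|^2\le\sum(p/N)^2G_p^2$. Thus, with $y=p/M$,

$$\sum(1-y^2)G_p^2\le\|\mathcal P_Nh\|^2 .$$

Now use $h_p^2=b_0^{-2}MyG_p^2$ and $y(1-y^{2a})\le2ay(1-y)\le a(1-y^2)$. ∎

### 5.2 The Minimax Risk

The variance will be governed by

$$\ell(h)=\frac2{\pi b_0^2}\int_0^{\pi/2}g\,d\theta .$$

Since $\psi_\nu=2\sum_{i=0}^{p-1}\cos(2i+1)\theta$, we find

$$\ell_0=\frac4{\pi b_0},\qquad\ell_1=\frac{4C}{\pi b_0}\Big\{\sum_{p\ge2}p^{-2a-1}\Big(\sum_{i=0}^{p-1}\frac{(-1)^i}{2i+1}\Big)^2\Big\}^{1/2}.$$

**Theorem 3.** *In the Wicksell problem, $R\sim\Omega(\ell_0,\ell_1)$, with $b=1/2$.*

*Proof.* Condition (i) follows by counting dimensions in the span of $\phi_1,\dots,\phi_{N+1}$, and (ii) is Proposition 3. It remains to verify (A) and (B) of Proposition 2.

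Let $M$ be admissible and $\alpha=(N/M)^a$. Fix a small $\epsilon>0$ and put $J=\lceil\epsilon M\rceil$. Sums over $p$ below run over $J\le p<M$. Let $t_p$ be given by Lemma 3 for the class of $p$, the functional $\langle\mathcal Ph,\chi_p\rangle$, and $\beta=CM^{-a}$. By Proposition 1,

$$\|t_p\|^2=b_0^{-2}N\tau(p/N,\alpha)^2=O(p),\qquad\sum\|t_p\|^2=\{1+O(\epsilon)+o(1)\}b_0^{-2}W(M). \tag{14}$$

Recall that $W(M)\asymp M^2$.

*Condition* (A). Put $T_1=\sum t_p\langle\cdot,\chi_p\rangle$, so that $T_1=T_1\tilde{\mathcal Q}$ and $\|T_1\|^2=O(M)$. Let $E$ consist of those $h$ for which $h_p=0$ when $p<J$, and for which $(\mathcal Q-\tilde{\mathcal Q})\mathcal Ph$ vanishes on the first $J$ bins. Its codimension is at most $3J$.

For $h\in E$, every frequency of $h$ outside the chosen classes is at least $M$. Hence $\|h-T_1\tilde{\mathcal Q}\mathcal Ph\|\le M^{-a}\|h\|_a$. By (13),

$$\|T_1(\mathcal Q-\tilde{\mathcal Q})\mathcal Ph\|=O(M^{1/2}J^{-a-3/2})\|h\|_a=o(M^{-a})\|h\|_a .$$

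Proposition 3 and (10) supply $T_0$ with $\beta(T_0)\le CM^{-a}$ and $\|T_0\|^2=O(M)$. Lemma 4 with $q=\lceil\epsilon^{-1/2}\rceil$ then gives $T$ with

$$\beta(T)\le\{1+\epsilon^{1/2}+o(1)\}CM^{-a},\qquad\|(T-T_1)\mathcal Q\|_2^2=O(\epsilon^{1/2}M^2).$$

By (13) again, $\|T_1(\mathcal Q-\tilde{\mathcal Q})\|_2^2=O(M)$. As $g$ is uniformly bounded, (2) yields

$$nV_T(h)=\sum\|t_p\|^2\langle g,\chi_p^2\rangle+\{O(\epsilon^{1/4})+o(1)\}M^2 .$$

The step functions $1-2\chi_p^2$ have values $\cos4p\theta_j$. They are orthonormal in each of the ranges $0<p<N/2$ and $N/2<p<N$, and vanish for $p=N/2$. By Bessel's inequality, replacing every $\chi_p^2$ by $1/2$ changes the sum by $O(M^{3/2})$. Using (14) and letting $\epsilon\to0$ slowly proves (A).

*Condition* (B). Fix $|h|<1$. Then $g$ is continuous, and $g\ge2b_0(1-|h|)\cos\theta$. Choose a polynomial $w$ in $\cos2\theta$ such that

$$w|_{\theta=0}=0,\qquad w^2\le g,\qquad\bar w^2:=\frac2\pi\int w^2d\theta\ge b_0^2\ell(h)-\epsilon .$$

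To obtain one, multiply $g^{1/2}/\sin^22\theta$ by a continuous cutoff that vanishes near the endpoints and is slightly below one on most of the interval. Approximate the product uniformly by a polynomial, and multiply by $\sin^22\theta$, which is $O(g^{1/2})$.

Choose $s_p$ in the class of $p$ with

$$\tilde{\mathcal Q}\mathcal Ps_p=\chi_p,\qquad\|s_p\|-M^{-a}\|s_p\|_a\ge(1-\epsilon)\|t_p\| .$$

Proposition 1(a) with $\zeta=1$ gives $(1-\alpha^{-2})\|s_p\|^2=O(p)$. The vectors $\mathcal Ps_p$ are therefore orthogonal and uniformly bounded.

Define $s_p'$ by $\mathcal Ps_p'=w\mathcal Ps_p$. Multiplication by $w$ spreads each frequency over a fixed number of neighbors, with coefficients whose squares sum to $\bar w^2$. The frequencies in a class are at least $J$, and are separated by at least $2\min(J,N-M)\to\infty$. So eventually $s_p'\in\mathcal H$, and both its norms are $\bar w+o(1)$ times those of $s_p$, uniformly in $p$. If $\beta(T)\le CM^{-a}$, it follows that

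$$\|T\mathcal Qw\mathcal Ps_p\|\ge\|s_p'\|-M^{-a}\|s_p'\|_a\ge(1-\epsilon)\bar w\|t_p\|-o(M^{1/2}). \tag{15}$$

On the other hand, $\mathcal Ps_p=\chi_p+(1-\tilde{\mathcal Q})\mathcal Ps_p$, so

$$\Big(\sum\|T\mathcal Qw\mathcal Ps_p\|^2\Big)^{1/2}\le\|T\mathcal Qw\|_2+O(1)\|T\mathcal Qw(1-\tilde{\mathcal Q})\|_2 . \tag{16}$$

For an operator $B$ acting separately on each bin, $\|T\mathcal QB\|_2^2=\sum_j\|Tq_j\|^2\|B^*q_j\|^2$. We have $\|wq_j\|\le\|g^{1/2}q_j\|$, and $\|g^{1/2}q_j\|^2$ is at least a constant times $1/N$. Since $w$ is Lipschitz and vanishes at zero, (13) gives $\|(1-\tilde{\mathcal Q})wq_j\|=O(1/N)$.

The right side of (16) is thus at most $(1+o(1))\{nV_T(h)\}^{1/2}$. Combining (14)–(16) and letting $\epsilon\to0$ proves (B). ∎

The surrogate risk corresponds to $\ell\equiv b_0^{-2}$. Since the true $\ell$ is positive on the ball, $\ell_0+\ell_1<2\ell_0=b_0^{-2}$. The surrogate therefore gives the wrong constant even when binning is negligible.

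## 6. POSITRON EMISSION TOMOGRAPHY

### 6.1 The Model

We use the SVD in Section 6.1 of JS. It is indexed by $\nu=(j,k)$ with $j,k\ge0$, and

$$\psi_\nu=e^{i(j-k)\phi}\frac{\sin(j+k+1)\theta}{\sin\theta},\qquad b_\nu=(j+k+1)^{-1/2},\qquad a_\nu=\{(j+1)(k+1)\}^a .$$

We take $a>1$. The standing assumption then holds for small $C$, because $|\psi_\nu|\le j+k+1$.

A line meets the ring at the angles $y_1=\phi+\theta$ and $y_2=\phi-\theta$. With $N$ equal detectors, the bins are the off-diagonal squares of an $N\times N$ grid on the $(y_1,y_2)$ torus, each paired with its mirror image.

The measure $\lambda$ has density $|\sigma|^2$ relative to the uniform law on the torus, where $\sigma=(e^{iy_1}-e^{iy_2})/\sqrt2$. Multiplication by $\sigma$ is thus an isometry into $L^2$ of the torus, and

$$\sqrt2\,\sigma\psi_{jk}=e^{i\{(j+1)y_1-ky_2\}}-e^{i\{(j+1)y_2-ky_1\}}. \tag{17}$$

In this picture $\mathcal Q$ projects onto multiples of $\sigma$ on each off-diagonal square, and is zero on the diagonal squares. Let $\tilde{\mathcal Q}$ project onto step functions. As $\sigma$ varies by $O(1/N)$ over a square,

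$$\|(\mathcal Q-\tilde{\mathcal Q})G\|^2=O(1)\int|G|^2(1+N|\sigma|)^{-2}. \tag{18}$$

### 6.2 An Inequality for the Exact Detector Geometry

**Proposition 4.** *Condition* (ii) *of Corollary 1 holds with $b=1/2$. Moreover, for admissible $M$,*

$$\|\mathcal Ph\|=O(\|\mathcal P_Nh\|+M^{-a-1/2}\|h\|_a). \tag{19}$$

*Proof.* Put $G=\sigma\mathcal Ph$ and $\eta=M^{-a-1/2}\|h\|_a$. The terms of $G$ with $j+k+1>M/4$ have total norm $O(\eta)$. The other terms have distinct frequencies modulo $N$, and $\tilde{\mathcal Q}$ retains at least half of their norm. Hence

$$\|G\|\le2\|\tilde{\mathcal Q}G\|+O(\eta).$$

Next, the terms with $\min(j,k)\ge M^{3/4}$ have total norm at most $M^{-3/8-3a/2}\|h\|_a=o(\eta)$. Let $G_1$ be the sum of the other terms. Each value of $j-k$ occurs in it $O(M^{3/4})$ times. So, for fixed $y_1-y_2$, the mean of $|G_1|^2$ is $O(M^{3/4})\|G\|^2$. The weight in (18) depends only on $y_1-y_2$ and has integral $O(1/N)$. Therefore

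$$\|(\mathcal Q-\tilde{\mathcal Q})G\|=o(\|G\|+\eta).$$

The last two displays give (19), and also $\|\tilde{\mathcal Q}G\|\le O(\|\mathcal QG\|)+o(\eta)$. Put $w_\nu=1-M^{-2a}a_\nu^2$. It now suffices to prove

$$\sum w_\nu|h_\nu|^2\le O(M)\|\tilde{\mathcal Q}G\|^2. \tag{20}$$

Fix $\nu=(j,k)$ with $w_\nu>0$. Then $x=(j+1)(k+1)/N$ is bounded away from one, and $j+k+1\le xN$. By (17), the indices $\rho$ contributing to the frequency $(j+1,-k)$ modulo $N$ are of two kinds:

$$(j+lN,\;k+l'N)\quad\text{and}\quad(N-1-k+lN,\;N-1-j+l'N),\qquad l,l'\ge0 .$$

Since $j+k<N-1$, no index occurs twice, either within one such class or in two of them. All members of the class have $b_\rho\le b_\nu$.

Let $\Gamma_{jk}=|\operatorname{sinc}\{\pi(j+1)/N\}\operatorname{sinc}(\pi k/N)|$. The coefficient of $\tilde{\mathcal Q}G$ at this frequency is $z_\nu/\sqrt2$, where $z_\nu=\sum_\rho\pm\Gamma_\rho b_\rho h_\rho$. Thus $\sum_\nu|z_\nu|^2\le2\|\tilde{\mathcal Q}G\|^2$. We claim that, uniformly in $\nu$,

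$$w_\nu\sum_{\rho\ne\nu}\frac{(\Gamma_\rho/\Gamma_\nu)^2}{|w_\rho|}\le\frac12+o(1). \tag{21}$$

For the second kind, $a_\rho^{1/a}\ge(N-j)(N-k)\ge(1-x)N^2$, so $w_\rho\to-\infty$. Also $\sum\Gamma_\rho^2\le1$, and $\Gamma_\nu$ is bounded below. These terms contribute $o(1)$.

For the first kind, $w_\nu\le1-x^{2a}\le2a(1-x)$ and $-w_\rho\ge(1+x)^{2a}-1\ge2ax$. Put $x'=(j+1)/N$ and $x''=k/N$, so that $x'+x''\le x$. Over these terms,

$$\sum_{\rho\ne\nu}(\Gamma_\rho/\Gamma_\nu)^2\le(1+\pi^2x'^2/6)(1+\pi^2x''^2/6)-1\le2x^2 .$$

They contribute at most $2x(1-x)\le1/2$, which proves (21).

Finally, $|h_\nu|\le|z_\nu|/(\Gamma_\nu b_\nu)+\sum_{\rho\ne\nu}(\Gamma_\rho/\Gamma_\nu)|h_\rho|$. Use $(U+V)^2\le3U^2+\frac32V^2$, Cauchy–Schwarz and (21). For large $N$ this gives

$$w_\nu|h_\nu|^2\le O(M)|z_\nu|^2+\sum_{\rho\ne\nu}|w_\rho||h_\rho|^2 .$$

Summing over $\nu$ proves (20). ∎

### 6.3 The Minimax Risk

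**Theorem 4.** *In the PET problem,*

$$R\sim L\asymp n^{-a/(a+1)}+N^{-2a}.$$

*For all $n$ and $N$, $R\ge C^2(N+1)^{-2a}$. If $n/N^{2a+2}\to\infty$, then $R\sim C^2N^{-2a}$.*

*Proof.* Let $h=\operatorname{Im}\phi_{N0}$. Then $\mathcal Ph$ is $\sin N\phi$ times a function of $\theta$. Each square is invariant under a reflection $\phi\mapsto2\pi l/N-\phi$, with $l$ an integer, which preserves $\lambda$ and changes the sign of $\mathcal Ph$. Hence $\mathcal P_Nh=0$. This proves (i) and the bound $R\ge C^2(N+1)^{-2a}$.

If $\beta(T)=CM^{-a}$, then for $j\ge1$

$$\|T\mathcal Q\psi_{j0}\|\ge(j+1)^{1/2}\{1-(j+1)^aM^{-a}\}_+ .$$

So $nV_T(0)=\|T\|_2^2$ is at least a constant times $M^2$ for large $M$. Lemma 1 with $u=0$ gives (iii). By Proposition 4 and Corollary 1, $R\sim L$.

For the upper bound, fix a small $\delta>0$ and an admissible $M$. Proposition 4 gives

$$\|h\|^2+\delta M\|\mathcal Ph\|^2\le\{1+O(\delta)+o(1)\}M^{-2a}\|h\|_a^2+O(M)\|\mathcal P_Nh\|^2 .$$

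Apply the factorization (10), using the left side as the squared norm on $\mathcal F$. We obtain $T_0$ with

$$\beta(T_0)^2\le\{1+O(\delta)+o(1)\}C^2M^{-2a},\qquad\|\mathcal PT_0\|^2=O(1/\delta).$$

Let $T$ be $T_0$ followed by projection onto the indices with $(j+1)(k+1)\le M/\delta$. This adds at most $\delta^{2a}C^2M^{-2a}$ to the squared bias. Summing over these indices,

$$\|T\|_2^2\le\|\mathcal PT_0\|^2\sum(j+k+1)=O(\delta^{-3}M^2).$$

Since $g\le2$,

$$L\le\{1+O(\delta)+o(1)\}C^2M^{-2a}+O(\delta^{-3}M^2/n).$$

Taking $M=\min\{(1-\delta)N,n^{1/(2a+2)}\}$ gives the order of $L$. If $n/N^{2a+2}\to\infty$, letting $\delta\to0$ gives the last assertion. ∎

JS close by observing that their estimator ignores every coefficient with $(j+1)(k+1)\ge N$, however large the sample. Theorem 4 shows that this cutoff is a limit of the instrument. The ring is exactly blind to an image with $(j+1)(k+1)=N+1$, and that image alone determines the minimax risk when data are plentiful.
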